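\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\BBC}{\mathbb{C}}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\BSigma}{\mathbf{\Sigma}}
\newcommand{\BDelta}{\mathbf{\Delta}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\dd}{\,\mathrm{d}}
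\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Geometric Means from Wishart Random Matrices]{Optimal Estimation of Geometric Means from Wishart Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe $n$ independent $P\times P$ Wishart matrices, each with $N$ degrees of freedom and its own unknown covariance, and we estimate the geometric (Karcher) mean of the $n$ covariances. The geometric mean of the observations can have an error of order $P/N$, however large $n$ is and however the mean is rescaled. We construct a corrected mean whose relative operator norm error is $O(\sqrt{P/(nN)})$ whenever $P/N\le\gamma<1$, with no assumption on the covariances. This rate is optimal even if the covariances are known to be equal. For $N<P$, no estimator has bounded risk. The construction uses an explicit unbiased estimator of the logarithm of a covariance matrix. In high dimensions this estimator is the gradient of a geodesically convex function, and its derivative obeys a maximum principle.
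\end{abstract}

\maketitle

\section{Introduction}

Many data sets consist of several covariance matrices, one for each subject or trial, which must be averaged. Typically the $k$th covariance $\BSigma_k$ is seen only through $N$ Gaussian observations in dimension $P$, that is, through a Wishart matrix $\BW_k$ with $\BBE[\BW_k]=\BSigma_k$. When $P/N\to\gamma\in(0,1)$, no single $\BW_k$ is close to its expectation in relative operator norm. This paper asks how much of that error can be averaged away.

For the arithmetic and harmonic means
\[
\frac1n\sum_{k=1}^n\BW_k\qquad\hbox{and}\qquad n\bigg(\sum_{k=1}^n\BW_k^{-1}\bigg)^{-1},
\]
the effect of sampling is well understood. Lodhia \cite{L19} used free probability to find the limiting spectrum of the harmonic mean when all $\BSigma_k=\Id$. He showed that it beats the arithmetic mean in operator norm for small $n$, and that it concentrates near $(1-\gamma)\Id$ for large $n$. The latter bias is easy to remove even if the $\BSigma_k$ differ, because $\BBE[\BW_k^{-1}]$ is a known multiple of $\BSigma_k^{-1}$.

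Between these two means lies the geometric mean $\Lambda(\BSigma_1,\ldots,\BSigma_n)$, also called the Karcher or Fr\'echet mean. It is the unique positive definite solution $\BG$ of
\begin{equation}
\label{eqn:karcher}
\sum_{k=1}^n\log\big(\BG^{-\frac12}\BSigma_k\BG^{-\frac12}\big)=0.
\end{equation}
It is the center of mass for the natural Riemannian metric on the positive definite cone, and it is widely used in applications such as brain--computer interfaces \cite{BBCJ12}. Lodhia, Levin and Levina \cite[Section 4]{LLL22} named the high-dimensional analysis of geometric and Fr\'echet means as a problem beyond the reach of the known tools of free probability.

There are two difficulties. The first is bias. If all the $\BSigma_k$ are equal, the bias of $\Lambda(\BW_1,\ldots,\BW_n)$ is a scalar factor \cite{ZW17}. In general it depends on all $n$ unknown matrices, none of which can be estimated consistently, so we face an incidental parameter problem in the sense of \cite{NS48}. The second difficulty is that \eqref{eqn:karcher} is implicit. Any correction has to be evaluated at a matrix that depends on the same data and has order $P^2$ free entries.

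We overcome both difficulties by replacing the logarithm in \eqref{eqn:karcher} with an explicit matrix function $\cL$ satisfying
\[
\BBE\big[\cL(\BW_k)\big]=\log\BSigma_k
\]
exactly. The resulting mean of the $\BW_k$ estimates $\Lambda(\BSigma_1,\ldots,\BSigma_n)$ with relative operator norm error of order $\sqrt{P/(nN)}$. This is the order of the error of one sample covariance matrix formed from $nN$ identically distributed observations. Yet the $\BSigma_k$ need not commute, be well conditioned, or be close to one another.

The closest earlier work is that of Bouchard, Mian, Tiomoko, Ginolhac and Pascal \cite{BMTGP24}, who posed this estimation problem and proposed minimizing a sum of corrected squared distances. We follow that idea. Their correction, taken from Couillet, Tiomoko, Zozor and Moisan \cite{CTZM19}, is consistent as $P,N\to\infty$ when the spectra are bounded and the base point is independent of the data. As they point out, their minimizer is not independent of the data, and they support the method by experiments. We know of no earlier bound for this problem that tends to zero with $n$ at a fixed ratio $P/N$.

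On the question of bias alone, Koltchinskii \cite{K21} reduces the bias of smooth functionals of a covariance matrix when $P\le N^a$ with $a<1$. The preprint \cite{FID26} gives an exactly unbiased estimator for the trace of a matrix square root, by pairing real observations into complex ones and using spherical functions. Our argument needs a matrix-valued formula whose derivative can be controlled on the whole cone. We use ratios of characteristic polynomials, integrated against weights familiar from the supersymmetry method \cite{E83,VWZ85}. The formula is verified by an integration by parts of the kind used for Selberg integrals \cite{A87,K93}.

\subsection*{Notation}
Matrices are over $\BBR$ or $\BBC$, and ``unitary'' means orthogonal in the real case. We set $\theta=2$ in the real case and $\theta=1$ in the complex case. The cone of $P\times P$ positive definite matrices is $\cP$, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm and $\circ$ for the entrywise product. For $\BX,\BY\in\cP$, let
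\[
d_\infty(\BX,\BY):=\big\|\log\big(\BX^{-\frac12}\BY\BX^{-\frac12}\big)\big\|,\qquad
d_2(\BX,\BY):=\big\|\log\big(\BX^{-\frac12}\BY\BX^{-\frac12}\big)\big\|_2.
\]
Thus $d_\infty(\BX,\BY)\le\epsilon$ means $e^{-\epsilon}\BX\preceq\BY\preceq e^{\epsilon}\BX$, which implies $\|\BY-\BX\|\le(e^\epsilon-1)\|\BX\|$. The constant $C$ is absolute, while $C_N$ and $C_\gamma$ depend only on their subscripts. All may change from line to line.

\section{Results and Outline}

\begin{definition}[Matrix Model]
\label{def:model}
Let $\BSigma_1,\ldots,\BSigma_n\in\cP$ be arbitrary, and let $\BY_1,\ldots,\BY_n$ be independent $P\times N$ matrices of i.i.d.\ standard real or standard complex Gaussians. Put
\[
\BW_k:=\frac1N\BSigma_k^{\frac12}\BY_k\BY_k^*\BSigma_k^{\frac12},\qquad
\BG:=\Lambda(\BSigma_1,\ldots,\BSigma_n).
\]
\end{definition}

To define the estimator, we need an average $\langle\,\cdot\,\rangle_\sigma$ over complex numbers $\tau$ with real part $\sigma>0$. In the complex case it is evaluation at $\tau=\sigma$. In the real case it is
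\[
\langle f(\tau)\rangle_\sigma:=\int_0^\infty f(\sigma+\ii\eta)\,\frac{2\sigma^2\eta}{(\sigma^2+\eta^2)^2}\dd\eta.
\]

\begin{definition}[Corrected Logarithm and Corrected Mean]
\label{def:mean}
Assume $N\ge P$. For $\BW\in\cP$ and $\Re y>0$, let
\[
\chi(y):=y^{N-P}\det(y\Id+\BW),\qquad \BQ(y):=\BW(y\Id+\BW)^{-1},
\]
and write $\Re\BQ(y)=\frac12(\BQ(y)+\BQ(\bar y))$. Define
\begin{align}
\Psi_\sigma(\BW)&:=\frac1{\sigma^2}\bigg\langle\int_0^\infty\frac{\chi(s)}{|\chi(s+\tau)|}\big[\BQ(s)-\Re\BQ(s+\tau)\big]\dd s\bigg\rangle_\sigma,\notag\\
\label{eqn:defL}
\cL(\BW)&:=\int_0^\infty\Big(\Psi_\sigma(\BW)-\frac{e^{-N\sigma}}{\sigma}\Id\Big)\dd\sigma,\\
\rho(\BW)&:=\int_0^1\Tr\big[\cL(\BW^t)\log\BW\big]\dd t.\notag
\end{align}
The \emph{corrected mean} $\Gh$ of $\BW_1,\ldots,\BW_n$ is any measurably chosen minimizer over $\BX\in\cP$ of
\[
f(\BX):=\frac1n\sum_{k=1}^n\rho\big(\BX^{-\frac12}\BW_k\BX^{-\frac12}\big).
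\]
\end{definition}

Lemma~\ref{lem:exist} shows that these objects exist, and that $\Gh$ solves
\begin{equation}
\label{eqn:corrected}
\sum_{k=1}^n\cL\big(\Gh^{-\frac12}\BW_k\Gh^{-\frac12}\big)=0.
\end{equation}
There is no tuning parameter. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\BW_1,\ldots,\BW_n$ satisfy Definition~\ref{def:model} and let $\gamma\in(0,1)$. If $P\le\gamma N$, then for all $n\ge1$ and all $\BSigma_1,\ldots,\BSigma_n\in\cP$,
\begin{equation}
\label{eqn:main}
\BBE\,d_\infty(\Gh,\BG)\le C_\gamma\sqrt{\frac{P}{nN}}.
\end{equation}
More precisely, the following bounds hold without reference to $\gamma$.
\begin{enumerate}
\item[(a)] If $N-P\ge5N^{2/3}$, then $\BBE\,d_\infty(\Gh,\BG)\le C(1-P/N)^{-4}\sqrt{P/(nN)}$.
\item[(b)] If $N\ge P$, then $\BBE\,d_\infty(\Gh,\BG)\le C_N/\sqrt n$.
\end{enumerate}
\end{theorem}

The next theorem shows that the rate is optimal, that the condition $N\ge P$ is necessary, and that rescaling the ordinary geometric mean is not enough.

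\begin{theorem}
\label{thm:lower}
In the model of Definition~\ref{def:model}, let
\[
\mathcal R:=\inf_{\widetilde\BG}\ \sup_{\BSigma_1,\ldots,\BSigma_n}\BBE\,d_\infty(\widetilde\BG,\BG),
\]
where the infimum is over all estimators with values in $\cP$.
\begin{enumerate}
\item[(a)] If $N\ge P$, then $\mathcal R\ge C^{-1}\sqrt{P/(nN)}$. This remains true if the supremum is restricted to $\BSigma_1=\cdots=\BSigma_n$.
\item[(b)] If $N<P$, then $\mathcal R=\infty$ for every $n$.
\item[(c)] If $N\ge P$ and $P$ is even, there is a sequence $\BSigma_1,\BSigma_2,\ldots$ taking only two values such that, as $n\to\infty$ through multiples of $3$,
\[
\liminf\ \inf_{c>0}d_\infty\big(c\,\Lambda(\BW_1,\ldots,\BW_n),\BG\big)\ge\frac{P}{13N}\quad\mathrm{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No bound like \eqref{eqn:main} is possible for estimating the arithmetic mean of the $\BSigma_k$. If $\BSigma_2,\ldots,\BSigma_n$ are negligible beside $\BSigma_1$, only $N$ observations are relevant, and Theorem~\ref{thm:lower}(a) with $n=1$ forces an error of order $\sqrt{P/N}$. The same holds for the harmonic mean, with $\BSigma_2,\ldots,\BSigma_n$ very large. Of the three classical means, only the geometric mean can be estimated at the pooled rate for all covariances.
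\end{remark}

Theorem~\ref{thm:main} rests on two properties of $\cL$. The first deals with the bias.

\begin{theorem}
\label{thm:unbiased}
Let $\BW$ be a real or complex Wishart matrix as in Definition~\ref{def:model}, with $N\ge P$ and $\BBE[\BW]=\BSigma$. Then $\BBE[\cL(\BW)]=\log\BSigma$.
\end{theorem}

The second deals with the dependence of $\Gh$ on the data. It is a deterministic statement, and it lets us evaluate the left side of \eqref{eqn:corrected} at one nonrandom point only.

\begin{theorem}
\label{thm:stable}
Assume $N-P\ge5N^{2/3}$ and set $\alpha:=1-P/N$. For any $\BW_1,\ldots,\BW_n\in\cP$, the function $f$ is strongly geodesically convex and $\Gh$ is the only solution of \eqref{eqn:corrected}. Moreover, for every $\BX\in\cP$,
\[
d_\infty(\Gh,\BX)\le\frac8{\alpha^3}\bigg\|\frac1n\sum_{k=1}^n\cL\big(\BX^{-\frac12}\BW_k\BX^{-\frac12}\big)\bigg\|.
\]
\end{theorem}

These results also apply when the subjects are themselves sampled from a population.

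\begin{corollary}
Assume $N-P\ge5N^{2/3}$. Let the $\BSigma_k$ be i.i.d.\ and independent of the $\BY_k$. Suppose that $\BG_0\in\cP$ satisfies $\BBE\log(\BG_0^{-1/2}\BSigma_1\BG_0^{-1/2})=0$ and $d_\infty(\BSigma_1,\BG_0)\le\kappa$ a.s. Then
\[
\BBE\,d_\infty(\Gh,\BG_0)\le\frac{C}{\alpha^4}\bigg(\sqrt{\frac P{nN}}+\kappa\sqrt{\frac{\log(2P)}n}\bigg).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:stable} with $\BX=\BG_0$, and add and subtract the average of the matrices $\log(\BG_0^{-1/2}\BSigma_k\BG_0^{-1/2})$. These are independent, centered and of norm at most $\kappa$. By the matrix Hoeffding inequality \cite[Theorem 1.3]{T12}, their average has expected norm at most $C\kappa\sqrt{\log(2P)/n}$. The remaining term is bounded by Lemma~\ref{lem:noise} below, applied conditionally on the $\BSigma_k$.
\end{proof}

\begin{remark}
In the complex case $\cL$ has a shorter description. Let $x_1,\ldots,x_P$ be the eigenvalues of $\BW$, let $x_{P+1}=\cdots=x_N=0$, and let $e_0,\ldots,e_N$ be independent standard exponential variables. By Frullani's integral, $\cL$ keeps the eigenvectors of $\BW$ and replaces $x_i$ by
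\[
-\int_0^\infty\frac{x_i}{(s+x_i)^2}\,\BBE\log\bigg(\frac1N\Big[\frac{e_0}{s+x_i}+\sum_{j=1}^N\frac{e_j}{s+x_j}\Big]\bigg)\dd s.
\]
The argument of the logarithm is a randomly weighted version of the empirical Stieltjes transform that appears in \cite{CTZM19}.
\end{remark}

\begin{remark}
The Gaussian assumption is essential to our proof of Theorem~\ref{thm:unbiased}, and we have not optimized the powers of $\alpha$. We also do not compute a limiting spectral law for fixed $n$, as \cite{L19} does for the harmonic mean.
\end{remark}

\subsection*{Outline}
Section~\ref{sec:cone} recalls the geometry of $\cP$ and shows that $\Gh$ exists. Theorem~\ref{thm:unbiased} is proved in Section~\ref{sec:unbiased}, and Theorem~\ref{thm:stable} in Section~\ref{sec:stable}. Section~\ref{sec:main} combines them to prove Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Geometry of the Positive Definite Cone}
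\label{sec:cone}

Our reference for the background in this section is \cite[Chapter 6]{B07}. Both $d_\infty$ and $d_2$ are metrics on $\cP$, and both are invariant under $\BX\mapsto\BM\BX\BM^*$ for invertible $\BM$. Since the logarithm is operator monotone,
\begin{equation}
\label{eqn:logmono}
\|\log\BX-\log\BY\|\le d_\infty(\BX,\BY).
\end{equation}

We often write a point of $\cP$ as $\BX=(\BM^*\BM)^{-1}$. Then $\BM\BX^{1/2}$ is unitary, and conjugation by it takes $\BX^{-1/2}\BW\BX^{-1/2}$ to $\BM\BW\BM^*$ for every $\BW$. The metric $d_2$ is Riemannian. Its geodesics through $\BX$ are obtained by replacing $\BM$ with $e^{t\BE/2}\BM$, where $\BE$ is self-adjoint, and they have speed $\|\BE\|_2$. Any two points are joined by such a geodesic. For $\BW(t):=e^{t\BE/2}\BW e^{t\BE/2}$ we have
\begin{equation}
\label{eqn:gradlog}
\frac{\mathrm d}{\mathrm dt}\,\frac12\|\log\BW(t)\|_2^2=\Tr\big[\BE\log\BW(t)\big].
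\end{equation}
The function $f_0(\BX):=\frac1{2n}\sum_kd_2(\BX,\BSigma_k)^2$ has second derivative at least $1$ along unit speed geodesics, and its minimizer is $\BG$. Hence
\begin{equation}
\label{eqn:npc}
f_0(\BX)\ge f_0(\BG)+\frac12d_2(\BX,\BG)^2,\qquad
d_2(\BX,\BG)\le\bigg\|\frac1n\sum_{k=1}^n\log\big(\BX^{-\frac12}\BSigma_k\BX^{-\frac12}\big)\bigg\|_2.
\end{equation}

We next put Definition~\ref{def:mean} in scalar form. Let $x_1,\ldots,x_P$ be the eigenvalues of $\BW$, and let $x_{P+1}=\cdots=x_N=0$. For $x>0$ and $\Re z\ge0$, put
\[
q_x(y):=\frac x{y+x},\qquad h(z):=\Re\frac z{1+z}.
\]
Then $0\le h(z)\le\min(1,|z|)$. Also, $h$ increases along rays from the origin. Indeed, if $|z|=t$ and $\Re z=ct$, then $1-h=(1+ct)/(1+2ct+t^2)$, whose derivative in $t$ has numerator $-(c+2t+ct^2)$. Define
\begin{align*}
R=R_\BW(s,\tau)&:=\frac{\chi(s)}{|\chi(s+\tau)|}=\prod_{j=1}^N\Big|1+\frac\tau{s+x_j}\Big|^{-1}\in(0,1],\\
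b_x=b_x(s,\tau)&:=q_x(s)-\Re q_x(s+\tau)=q_x(s)\,h\Big(\frac\tau{s+x}\Big).
\end{align*}
The matrix $\BB:=\BQ(s)-\Re\BQ(s+\tau)$ has eigenvalues $b_{x_1},\ldots,b_{x_P}$. We have
\begin{equation}
\label{eqn:bbound}
0\le b_x\le\frac{|\tau|\,x}{(s+x)^2},\qquad\int_0^\infty b_x\dd s=x\log\Big|1+\frac\tau x\Big|,
\end{equation}
and differentiating the determinants gives
\begin{equation}
\label{eqn:dR}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}R_{\BW(t)}=R_\BW\Tr[\BE\BB].
\end{equation}
Finally, $\cL(\BW)=g_\BW(\BW)$, where
\[
g_\BW(x):=\int_0^\infty\Big(\psi_x(\sigma)-\frac{e^{-N\sigma}}\sigma\Big)\dd\sigma,\qquad
\psi_x(\sigma):=\frac1{\sigma^2}\Big\langle\int_0^\infty R_\BW\,b_x\dd s\Big\rangle_\sigma.
\]

\begin{lemma}
\label{lem:exist}
Let $N\ge P$. The integral \eqref{eqn:defL} converges absolutely. The function $\cL$ is continuous, commutes with unitary conjugation, and satisfies
\begin{equation}
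\label{eqn:Lbasic}
\|\cL(\BW)-\log\BW\|\le C_N,\qquad\cL(c\BW)=\cL(\BW)+(\log c)\Id\quad(c>0),
\end{equation}
as well as
\begin{equation}
\label{eqn:gradrho}
\frac{\mathrm d}{\mathrm dt}\rho\big(\BW(t)\big)=\Tr\big[\BE\,\cL(\BW(t))\big].
\end{equation}
The function $f$ attains its minimum, and its critical points are the solutions of \eqref{eqn:corrected}.
\end{lemma}
\begin{proof}
In the real case $\sigma^2/|\tau|^2$ is uniform on $(0,1)$ under $\langle\,\cdot\,\rangle_\sigma$. So in both cases $\langle|\tau|^a\rangle_\sigma\le2\sigma^a/(2-a)$ for $0\le a<2$. For $\Re z\ge0$ we have $|\log(1+z)-z|\le|z|^{3/2}$ and $\log|1+z|\le\min(|z|,|z|^{1/2})$. Also $1-R\le N\min(1,|\tau|/s)\le N(|\tau|/s)^{1/2}$. Inserting these bounds in \eqref{eqn:bbound} gives
\begin{equation}
\label{eqn:psibound}
|\sigma\psi_x(\sigma)-1|\le CN\sqrt{\sigma/x},\qquad0\le\sigma\psi_x(\sigma)\le2\min\big(1,\sqrt{x/\sigma}\big).
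\end{equation}
It follows that $\int_0^\infty|\psi_x(\sigma)-\sigma^{-1}\mathbf 1_{\sigma<x}|\dd\sigma\le CN$. The integral of $(\mathbf 1_{\sigma<x}-e^{-N\sigma})/\sigma$ is $\log(Nx)$ plus Euler's constant. This proves absolute convergence and the first part of \eqref{eqn:Lbasic}, and continuity follows by dominated convergence. The second part of \eqref{eqn:Lbasic} follows from $\Psi_\sigma(c\BW)=c^{-1}\Psi_{\sigma/c}(\BW)$ and Frullani's integral.

By \eqref{eqn:dR} and Fubini's theorem, $\int_0^t\Tr[\BE\cL(\BW(u))]\dd u$ equals
\[
\int_0^\infty\bigg\{\frac1{\sigma^2}\Big\langle\int_0^\infty\big(R_{\BW(t)}-R_{\BW(0)}\big)\dd s\Big\rangle_\sigma-\frac{e^{-N\sigma}}\sigma\log\frac{\det\BW(t)}{\det\BW(0)}\bigg\}\dd\sigma.
\]
This expression depends only on the endpoints, is additive when paths are concatenated, and equals $\rho(\BW(t))$ if $\BW(0)=\Id$. Hence it equals $\rho(\BW(t))-\rho(\BW(0))$. This proves \eqref{eqn:gradrho} and identifies the critical points of $f$. Lastly, \eqref{eqn:Lbasic} gives $|\rho(\BW)-\frac12\|\log\BW\|_2^2|\le C_N\|\log\BW\|_2$, so $f$ has compact sublevel sets.
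\end{proof}

\section{Expectation of the Corrected Logarithm}
\label{sec:unbiased}

We will show that $\BBE[\Psi_\sigma(\BW)]$ solves a linear differential equation in $\sigma$. The weights in Definition~\ref{def:mean} are chosen so that Gaussian integration by parts produces a divergence.

\begin{lemma}
\label{lem:ode}
Under the assumptions of Theorem~\ref{thm:unbiased}, for every $\sigma>0$,
\[
\BBE\big[\Psi_\sigma(\BW)\big]=\int_0^\infty\frac{\exp(-uN\BSigma^{-1})}{(\sigma+u)^2}\dd u.
\]
\end{lemma}
\begin{proof}
Introduce variables $y_0,\ldots,y_\theta$ in the right half-plane, with exponents $c_0=1$ and $c_a=-1/\theta$ for $a\ge1$. Set
\[
\BT_a:=(y_a\Id+\BW)^{-1},\quad\BV_a:=y_a\BT_a,\quad R:=\prod_a\chi(y_a)^{c_a},\quad\BB:=\sum_ac_a\BW\BT_a,
\]
where the powers are defined by $\log\chi(y)=\sum_j\log(y+x_j)$. These agree with the earlier $R$ and $\BB$ when $y_0=s$, $y_1=s+\tau$ and, in the real case, $y_2=s+\bar\tau$.

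Write $\BW=\BZ\BZ^*$, where the columns of $\BZ$ are independent Gaussians with covariance $\BSigma/N$. Let $\partial_{il}$ denote $\partial/\partial\bar Z_{il}$ in the complex case and $\partial/\partial Z_{il}$ in the real case. Gaussian integration by parts gives
\[
\big(N\BSigma^{-1}\BBE[R\,\BW\BT_a]\big)_{ij}=\sum_{l=1}^N\BBE\,\partial_{il}\big[R\,(\BZ^*\BT_a)_{lj}\big].
\]
If $z_l$ is the $l$th column of $\BZ$ and $e_i$ is the $i$th coordinate vector, then $\partial_{il}\BW=z_le_i^{\mathsf T}+(\theta-1)e_iz_l^{\mathsf T}$. Differentiating $\BZ^*$, $\BT_a$ and $R$ in turn, we obtain
\[
N\BSigma^{-1}\BBE[R\,\BW\BT_a]=\BBE\,R\Big[(N-\Tr\BW\BT_a)\BT_a-(\theta-1)\BW\BT_a^2+\theta\sum_bc_b\BW\BT_a\BT_b\Big].
\]
Multiply by $c_a$ and sum over $a$. We have $c_a(1-\theta+\theta c_a)=1$ for every $a$, and
\[
N-\Tr\BW\BT_a=y_a\frac{\chi'(y_a)}{\chi(y_a)},\qquad\BW\BT_a^2=\partial_{y_a}\BV_a,\qquad\BW\BT_a\BT_b=\frac{\BV_a-\BV_b}{y_a-y_b}\quad(a\ne b).
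\]
Therefore
\[
N\BSigma^{-1}\BBE[R\BB]=\sum_a\Big(\partial_{y_a}+\sum_{b\ne a}\frac{2\theta c_ac_b}{y_a-y_b}\Big)\BBE[R\BV_a].
\]
If $\omega$ is any constant multiple of $\prod_{a<b}(y_a-y_b)^{2\theta c_ac_b}$, this becomes
\begin{equation}
\label{eqn:div}
N\BSigma^{-1}\BBE[\omega R\BB]=\sum_a\partial_{y_a}\BBE[\omega R\BV_a].
\end{equation}

In the real case, put $y_0=s$ and $y_{1,2}=s+\sigma\pm\ii\eta$. We may take $\omega=2\eta/(\sigma^2+\eta^2)^2$. Since $\partial_{y_0}=\partial_s-\partial_\sigma$ and $\partial_{y_{1,2}}=\frac12(\partial_\sigma\mp\ii\partial_\eta)$, and since $\frac12(\BV_1+\BV_2)-\BV_0=\BB$, equation \eqref{eqn:div} reads
\begin{equation}
\label{eqn:div2}
N\BSigma^{-1}\BBE[\omega R\BB]=\partial_s\BBE[\omega R\BV_0]+\partial_\sigma\BBE[\omega R\BB]+\partial_\eta\BBE\Big[\omega R\frac{\BV_1-\BV_2}{2\ii}\Big].
\end{equation}
In the complex case, put $y_0=s$, $y_1=s+\sigma$ and $\omega=\sigma^{-2}$. Then \eqref{eqn:div2} holds without its last term, and the variable $\eta$ is to be omitted below.

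Integrate \eqref{eqn:div2} over $s\in[1/T,T]$, $\eta\in[0,T]$ and $\sigma\in[\sigma_0,\sigma_1]\subset(0,\infty)$, and let $T\to\infty$. Recall that $0<R\le1$ and $\|\BV_a\|\le1$. The boundary term at $\eta=0$ is zero, and the one at $\eta=T$ is $O(T^{-2})$. As $s\to\infty$ we have $R\BV_0\to\Id$. As $s\to0$ we have $\BV_0\to0$ almost surely, because $N\ge P$ makes $\BW$ invertible. Dominated convergence now shows that $\mathbf U(\sigma):=\BBE[\Psi_\sigma(\BW)]$ satisfies
\[
N\BSigma^{-1}\int_{\sigma_0}^{\sigma_1}\mathbf U(\sigma)\dd\sigma=\int_{\sigma_0}^{\sigma_1}\frac{\Id}{\sigma^2}\dd\sigma+\mathbf U(\sigma_1)-\mathbf U(\sigma_0).
\]
Thus $\mathbf U'=N\BSigma^{-1}\mathbf U-\sigma^{-2}\Id$. By \eqref{eqn:psibound}, $\|\mathbf U(\sigma)\|\le2/\sigma$. The function in the statement is the only solution that stays bounded as $\sigma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
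Since $\BBE\|\log\BW\|<\infty$, the bounds \eqref{eqn:psibound} allow us to take the expectation inside \eqref{eqn:defL}. By Lemma~\ref{lem:ode} and Frullani's integral,
\begin{align*}
\BBE[\cL(\BW)]&=\lim_{\epsilon\to0}\int_0^\infty\frac{\exp(-uN\BSigma^{-1})-e^{-N(\epsilon+u)}\Id}{\epsilon+u}\dd u\\
&=\int_0^\infty\frac{\exp(-uN\BSigma^{-1})-e^{-Nu}\Id}{u}\dd u=\log\BSigma.\qedhere
\end{align*}
\end{proof}

\section{Stability of the Corrected Mean}
\label{sec:stable}

Throughout this section $D:=N-P\ge5N^{2/3}$ and $\alpha=D/N$. In particular, $D\ge125/\alpha^2$. The derivative of $\cL(\BW)=g_\BW(\BW)$ has two parts, one from the argument and one from the subscript. We proceed in three steps.
\begin{enumerate}
\item Both parts are positive in the Frobenius inner product, and the first is uniformly so. This gives convexity.
\item The second part has coefficients of order $1/D$, so a Frobenius bound controls it in operator norm.
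\item The first part obeys a maximum principle, which gives stability in operator norm.
\end{enumerate}
For a fixed operator monotone function in place of $g_\BW$, the third step is an infinitesimal form of the monotonicity of generalized Karcher means \cite{LL11,P16}. In the real case our formula does not exhibit $g_\BW$ as operator monotone, and we must estimate the defect.

Let $\nu$ be the measure on the right half-plane given by $\int\varphi\dd\nu=\int_0^\infty\sigma^{-2}\langle\varphi\rangle_\sigma\dd\sigma$. In the coordinates $r=|\tau|$ and $c=\Re\tau/r$,
\[
\nu(\mathrm d\tau)=r^{-2}\dd r\,\mu(\mathrm dc),
\]
where $\mu$ is the point mass at $1$ in the complex case, and twice Lebesgue measure on $(0,1)$ in the real case. In both cases $\mu$ has mass at most $2$ and $\int c\dd\mu=1$. Define
\begin{gather*}
m_1(s):=\int\Re\tau\,\partial_sR\dd\nu,\qquad m_2(s):=\int r^2\partial_sR\dd\nu,\qquad m_3(s):=\int r^3\partial_sR\dd\nu,\\
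w_{ij}:=\int_0^\infty\!\!\int R\,b_{x_i}b_{x_j}\dd\nu\dd s\qquad(1\le i,j\le P).
\end{gather*}

\begin{lemma}
\label{lem:moments}
For every $\BW\in\cP$ and $s>0$, we have $\partial_sR\ge0$ and
\[
\frac\alpha s\le m_1(s)\le\frac1s,\qquad m_2(s)\le\frac\alpha2,\qquad m_3(s)\le\frac{\alpha s}{25}.
\]
The matrix $(w_{ij})$ is positive semidefinite, and $0\le w_{ij}\le2/D$.
\end{lemma}
\begin{proof}
Put $h_j:=h(\tau/(s+x_j))$ and $h_0:=h(\tau/s)$. Differentiation gives
\[
-r\partial_rR=R\sum_{j=1}^Nh_j,\qquad\partial_sR=R\sum_{j=1}^N\frac{h_j}{s+x_j}.
\]
Since $h$ increases along rays, $0\le h_j\le h_0$. Equality $h_j=h_0$ holds for the $D$ indices $j>P$. Hence
\begin{equation}
\label{eqn:compare}
\alpha\,(-r\partial_rR)\le s\,\partial_sR\le-r\partial_rR,\qquad R\,b_{x_j}\le R\,h_0\le\frac{-r\partial_rR}D.
\end{equation}
The same $D$ indices give
\begin{equation}
\label{eqn:decay}
R\le(1+r^2/s^2)^{-D/2}.
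\end{equation}
Thus $R$ decreases from $1$ to $0$ along each ray, so $\int_0^\infty(-\partial_rR)\dd r=1$. Together with $\int c\dd\mu=1$, this proves the bounds on $m_1$. Using \eqref{eqn:compare}, integrating by parts in $r$, and applying \eqref{eqn:decay}, we get
\begin{align*}
m_2(s)&\le2\int_0^\infty\frac{\mathrm dt}{(1+t^2)^{D/2}}\le2\int_0^\infty\frac{\mathrm dt}{1+Dt^2/2}\le\frac5{\sqrt D}\le\frac\alpha2,\\
m_3(s)&\le4s\int_0^\infty\frac{t\dd t}{(1+t^2)^{D/2}}=\frac{4s}{D-2}\le\frac{5s}{D}\le\frac{\alpha s}{25}.
\end{align*}
Finally, $(w_{ij})$ is a Gram matrix of nonnegative functions. By \eqref{eqn:bbound} and \eqref{eqn:compare},
\[
w_{ij}\le\frac1D\int_0^\infty\frac{x_i}{(s+x_i)^2}\iint(-\partial_rR)\dd r\,\mu(\mathrm dc)\dd s\le\frac2D.\qedhere
\]
\end{proof}

For $\varphi$ analytic in the right half-plane, write
\[
\cI[\varphi]:=\int_0^\infty\!\!\int\partial_sR(s,\tau)\,\bigg(\Re\int_s^{s+\tau}\varphi(u)\dd u\bigg)\nu(\mathrm d\tau)\dd s,
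\]
where the inner integral runs along the segment. For $x,x'>0$, let
\[
k_{x,x'}(u):=\frac{(x+x')\,u}{2(u+x)(u+x')}=\frac{q_x(u)+q_{x'}(u)}2-q_x(u)q_{x'}(u).
\]

\begin{lemma}
\label{lem:derivative}
The map $\cL$ is continuously differentiable. In an orthonormal eigenbasis of $\BW$, the operator $\cH_\BW(\BE):=\frac{\mathrm d}{\mathrm dt}\big|_{t=0}\cL(\BW(t))$ is given by
\begin{equation}
\label{eqn:hess}
\cH_\BW(\BE)=\BK\circ\BE+\diag\Big(\sum_jw_{ij}E_{jj}\Big)_{i=1}^P,\qquad K_{ij}:=\cI[k_{x_i,x_j}].
\end{equation}
For every self-adjoint $\BE$,
\begin{gather}
\label{eqn:convex}
\Tr\big[\BE\,\cH_\BW(\BE)\big]\ge\frac\alpha2\|\BE\|_2^2,\\
\label{eqn:lipschitz}
\big\|\mathrm d\cL_\BW\big[\BW^{\frac12}\BE\BW^{\frac12}\big]\big\|_2\le3\|\BE\|_2.
\end{gather}
\end{lemma}
\begin{proof}
We have $b_x=-\partial_s\Re\int_s^{s+\tau}q_x$, and $R$ vanishes at $s=0$. Integration by parts in $s$ therefore gives $g_\BW(x)-g_\BW(x')=\cI[q_x-q_{x'}]$. Equivalently, for $x\ne x'$,
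\begin{equation}
\label{eqn:divided}
\cI[k_{x,x'}]=\frac{x+x'}2\cdot\frac{g_\BW(x)-g_\BW(x')}{x-x'}.
\end{equation}
On the segment of integration, $|k_{x,x'}|\le(x+x')(s+r)/(2(s+x)(s+x'))$. Also $\partial_sR\le NRr/s^2$ and $b_{x_j}\le r/s$. By \eqref{eqn:bbound} and \eqref{eqn:decay}, the integrals $\cI[k_{x,x'}]$ and $\iint R\,b_x\BB\dd\nu\dd s$ are thus dominated uniformly in $\BW$ and locally uniformly in $x,x'$. It follows from \eqref{eqn:divided} and \eqref{eqn:dR} that $g_\BW(x)$ is jointly $C^1$, and that $\frac{\mathrm d}{\mathrm dt}\big|_{0}g_{\BW(t)}(x_i)=\sum_jw_{ij}E_{jj}$.

For a fixed $C^1$ function $g$, the derivative of $\BW\mapsto g(\BW)$ is entrywise multiplication by the divided differences of $g$ \cite[Theorem V.3.3]{B97}. Since $\BW'(0)$ has entries $\frac12(x_i+x_j)E_{ij}$, we obtain \eqref{eqn:hess}.

Next, $xg_\BW'(x)=\cI[k_{x,x}]$, where $k_{x,x}(u)=xu/(u+x)^2$. For $\Re u\ge s$, we have $|k_{x,x}'(u)|=x|x-u|/|u+x|^3\le x/(s+x)^2$. Replacing $k_{x,x}(u)$ by $k_{x,x}(s)$ on the segment therefore gives
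\[
\bigg|xg_\BW'(x)-\int_0^\infty\frac{x}{(s+x)^2}\,s\,m_1(s)\dd s\bigg|\le\int_0^\infty\frac x{(s+x)^2}\,\frac{m_2(s)}2\dd s\le\frac\alpha4.
\]
Hence
\begin{equation}
\label{eqn:slope}
\frac{3\alpha}4\le xg_\BW'(x)\le\frac54\qquad\hbox{for all }x>0.
\end{equation}
Let $a_{ij}$ be the divided difference of $\lambda\mapsto g_\BW(e^\lambda)$ at $\log x_i$ and $\log x_j$, so that $3\alpha/4\le a_{ij}\le5/4$. With $\delta_{ij}:=\frac12\log(x_i/x_j)$, equation \eqref{eqn:divided} says that $K_{ij}=a_{ij}\delta_{ij}\coth\delta_{ij}\ge3\alpha/4$. Since $(w_{ij})$ is positive semidefinite, \eqref{eqn:convex} follows.

In the direction $\BW^{1/2}\BE\BW^{1/2}$, the derivative of $\cL$ is given by \eqref{eqn:hess} with $K_{ij}$ replaced by $a_{ij}\delta_{ij}/\sinh\delta_{ij}\in[0,5/4]$. By \eqref{eqn:Lbasic}, $\cH_\BW(\Id)=\Id$, so $\sum_jw_{ij}=1-K_{ii}\le1$. The symmetric nonnegative matrix $(w_{ij})$ therefore has norm at most $1$. This proves \eqref{eqn:lipschitz}.
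\end{proof}

The entries $K_{ij}$ are unbounded as the eigenvalues of $\BW$ spread apart. The following maximum principle is nevertheless uniform in $\BW$.

\begin{lemma}
\label{lem:max}
Let $\BE$ be self-adjoint with $\|\BE\|=1$, and let $v$ be a unit vector with $\BE v=v$. Then $v^*(\BK\circ\BE)v\ge\alpha/2$ for every $\BW\in\cP$.
\end{lemma}
\begin{proof}
Put $\BF:=\Id-\BE$, so that $0\preceq\BF\preceq2\Id$ and $\BF v=0$. By \eqref{eqn:slope}, $v^*(\BK\circ\Id)v\ge3\alpha/4$. It suffices to show that $v^*(\BK\circ\BF)v\le\alpha/4$.

Let $\zeta(u):=\BF^{1/2}\BQ(u)v$. Because $\BF v=0$, the terms of $k_{x_i,x_j}$ that are linear in $q$ drop out of the following sum:
\[
\sum_{i,j}\bar v_iF_{ij}v_j\,k_{x_i,x_j}(u)=-\Theta(u),\qquad\Theta(u):=\zeta(\bar u)^*\zeta(u).
\]
By the symmetry of $k_{x_i,x_j}$, the coefficients $\bar v_iF_{ij}v_j$ may be replaced by their real parts. As $\cI$ is real-linear, we get $v^*(\BK\circ\BF)v=-\cI[\Theta]$. The function $\Theta$ is nonnegative on the positive real axis, which settles the complex case.

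For the real case, set
\[
\beta(s)^2:=2\sum_i\frac{|v_i|^2x_i^2}{(s+x_i)^4},\qquad\hbox{so that}\qquad\int_0^\infty s\,\beta(s)^2\dd s=\frac13.
\]
If $\Re u\ge s$, then $|q_x(u)-q_x(s)|\le|u-s|\,x/(s+x)^2$. So both $\zeta(u)$ and $\zeta(\bar u)$ lie within $|u-s|\beta(s)$ of $\zeta(s)$. Integrating along the segment gives
\[
\Re\int_s^{s+\tau}\Theta(u)\dd u\ge\Re\tau\,\|\zeta(s)\|^2-r^2\beta(s)\|\zeta(s)\|-\frac{r^3}3\beta(s)^2.
\]
Now integrate against the positive measure $\partial_sR\,\nu(\mathrm d\tau)$. By Lemma~\ref{lem:moments}, the result is at least
\[
m_1\|\zeta\|^2-m_2\beta\|\zeta\|-\frac{m_3}3\beta^2\ge-\Big(\frac{m_2^2}{4m_1}+\frac{m_3}3\Big)\beta^2\ge-\Big(\frac1{16}+\frac1{75}\Big)\alpha s\beta^2.
\]
Integration in $s$ yields $\cI[\Theta]\ge-\alpha/36$, which is enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For invertible $\BM$, let
\[
\BS(\BM):=\frac1n\sum_{k=1}^n\cL(\BM\BW_k\BM^*),\qquad\overline\cH_\BM:=\frac1n\sum_{k=1}^n\cH_{\BM\BW_k\BM^*}.
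\]
By \eqref{eqn:gradrho} and \eqref{eqn:convex}, $f$ has second derivative at least $\alpha/2$ along unit speed geodesics. So $\Gh$ is its only critical point. Inequality \eqref{eqn:convex} also shows that $\overline\cH_\BM$ is invertible. We claim that
\begin{equation}
\label{eqn:inverse}
\|\BE\|\le\frac8{\alpha^3}\big\|\overline\cH_\BM(\BE)\big\|\qquad\hbox{for all self-adjoint }\BE.
\end{equation}

After scaling $\BE$ and possibly changing its sign, we may assume that $\|\BE\|=1$ and that $\BE v=v$ for a unit vector $v$. Let $\epsilon:=\|\overline\cH_\BM(\BE)\|$. By \eqref{eqn:convex}, $\|\BE\|_2\le2\sqrt P\epsilon/\alpha$. By Lemma~\ref{lem:moments}, for each $k$ the second term of \eqref{eqn:hess} has operator norm at most
\[
\frac2D\sum_j|E_{jj}|\le\frac{2\sqrt P}D\|\BE\|_2\le\frac{4(1-\alpha)}{\alpha^2}\,\epsilon.
\]
Apply Lemma~\ref{lem:max} to the first term, in the eigenbasis of $\BM\BW_k\BM^*$, and average over $k$. This gives
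\[
\epsilon\ge v^*\overline\cH_\BM(\BE)v\ge\frac\alpha2-\frac{4(1-\alpha)}{\alpha^2}\,\epsilon.
\]
Since $\alpha^2+4(1-\alpha)\le4$, we obtain \eqref{eqn:inverse}.

Now start from $\BM_0:=\BX^{-1/2}$ and solve
\[
\dot\BM_t=\frac12\BE_t\BM_t,\qquad\BE_t:=-\overline\cH_{\BM_t}^{-1}\big(\BS(\BM_0)\big).
\]
The right side is continuous in $\BM_t$, and $\|\BE_t\|\le L:=8\alpha^{-3}\|\BS(\BM_0)\|$ by \eqref{eqn:inverse}. So a solution exists on $[0,1]$ and stays invertible. By the chain rule, $\BS(\BM_t)=(1-t)\BS(\BM_0)$. Thus $\BS(\BM_1)=0$, which means that $\BM_1^*\BM_1=\Gh^{-1}$. For every nonzero vector $u$, we have $\big|\frac{\mathrm d}{\mathrm dt}\log\|\BM_tu\|^2\big|\le L$. Hence $e^{-L}\BX^{-1}\preceq\Gh^{-1}\preceq e^L\BX^{-1}$, that is, $d_\infty(\Gh,\BX)\le L$.
\end{proof}

\section{Operator Norm Error of the Corrected Mean}
\label{sec:main}

It remains to bound the fluctuations of $\cL$. The covariances disappear from this bound because \eqref{eqn:lipschitz} measures perturbations relative to $\BW$.

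\begin{lemma}
\label{lem:noise}
Let $\BW_1,\ldots,\BW_n$ satisfy Definition~\ref{def:model} with $D=N-P\ge5N^{2/3}$. Then
\[
\BBE\bigg\|\frac1n\sum_{k=1}^n\big(\cL(\BW_k)-\log\BSigma_k\big)\bigg\|\le\frac C\alpha\sqrt{\frac P{nN}}.
\]
\end{lemma}
\begin{proof}
We first show that $\BT:=(\BY_1\BY_1^*)^{-1}$ satisfies
\begin{equation}
\label{eqn:invwishart}
\BBE\|\BT\|\le\frac{10e}{\alpha^2N}.
\end{equation}
Let $l:=\lfloor D/4\rfloor\ge D/5$. For a fixed unit vector $v$, the variable $1/(v^*\BT v)$ is $\theta$ times a Gamma variable of shape $(D+1)/\theta$. So $\BBE(v^*\BT v)^l=\prod_{j=1}^l(D+1-\theta j)^{-1}\le(2/D)^l$. On the other hand, the average of $(v^*\BT v)^l$ over the unit sphere is at least
\[
\|\BT\|^l\int|v_1|^{2l}\dd v=\|\BT\|^l\prod_{j=0}^{l-1}\frac{1+\theta j}{P+\theta j}\ge\|\BT\|^l\,\frac{l!}{N^l}.
\]
Therefore $(\BBE\|\BT\|^l)^{1/l}\le2eN/(Dl)$, which gives \eqref{eqn:invwishart}.

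Regard $\Phi(\BY):=\frac1n\sum_k\cL(\BW_k)$ as a function of $\BY=(\BY_1,\ldots,\BY_n)$. Let $\dot\BW_k$ be the derivative of $\BW_k$ in a direction $\BY_k'$. The matrix $\BW_k^{-1/2}\dot\BW_k\BW_k^{-1/2}$ is unitarily conjugate to
\[
(\BY_k\BY_k^*)^{-\frac12}\big(\BY_k'\BY_k^*+\BY_k\BY_k'^*\big)(\BY_k\BY_k^*)^{-\frac12},
\]
whose Frobenius norm is at most $2\|(\BY_k\BY_k^*)^{-1}\|^{1/2}\|\BY_k'\|_2$. By \eqref{eqn:lipschitz} and the Cauchy--Schwarz inequality,
\[
\|\mathrm d\Phi_\BY[\BY']\|_2\le\ell(\BY)\Big(\sum_k\|\BY_k'\|_2^2\Big)^{\frac12},\qquad\ell(\BY):=\frac6n\Big(\sum_k\|(\BY_k\BY_k^*)^{-1}\|\Big)^{\frac12}.
\]

We use the rotation argument of Maurey and Pisier \cite{P86}. Let $\BY'$ be an independent copy of $\BY$, and set $\BY(t):=\BY\sin t+\BY'\cos t$. The rank-deficient matrices form an algebraic set of codimension at least $2$, so this path almost surely avoids them. For each $t$, the pair $(\BY(t),\dot\BY(t))$ has the law of $(\BY,\BY')$. Integrating over $[0,\pi/2]$ gives
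\[
\BBE\|\Phi(\BY)-\BBE\Phi(\BY)\|\le\BBE\|\Phi(\BY)-\Phi(\BY')\|\le\frac\pi2\,\BBE\big\|\mathrm d\Phi_\BY[\BY']\big\|.
\]
Conditionally on $\BY$, for each unit vector $v$, the variable $v^*\mathrm d\Phi_\BY[\BY']v$ is a centered Gaussian of variance at most $\ell(\BY)^2$. The unit sphere has a $\frac14$-net with at most $9^{2P}$ points, and the norm of a self-adjoint matrix is at most twice the largest absolute value of its quadratic form on this net. So the last expectation is at most $C\sqrt P\,\BBE\ell(\BY)$. By \eqref{eqn:invwishart}, $\BBE\ell(\BY)\le C/(\alpha\sqrt{nN})$. Finally, Theorem~\ref{thm:unbiased} gives $\BBE\Phi(\BY)=\frac1n\sum_k\log\BSigma_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrices $\BG^{-1/2}\BW_k\BG^{-1/2}$ are independent Wishart matrices with covariances $\BG^{-1/2}\BSigma_k\BG^{-1/2}$. The minimizers of $f$ transform by the same congruence, and $d_\infty$ is unchanged. We may therefore assume that $\BG=\Id$, so that $\sum_k\log\BSigma_k=0$. Part (a) now follows from Theorem~\ref{thm:stable} with $\BX=\Id$ and Lemma~\ref{lem:noise}.

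For part (b) the dimension is fixed, and we use a standard argument for $M$-estimators that does not require convexity. Let $\xi_k(\BX)$ be the function
\[
\rho\big(\BX^{-\frac12}\BW_k\BX^{-\frac12}\big)-\frac12d_2(\BX,\BSigma_k)^2
\]
minus its value at $\BX=\Id$. By \eqref{eqn:gradlog} and \eqref{eqn:gradrho}, its derivative along a geodesic has the form $\Tr\big[\BE\big(\cL(\BM\BW_k\BM^*)-\log(\BM\BSigma_k\BM^*)\big)\big]$. So $\BBE\,\xi_k(\BX)=0$ by Theorem~\ref{thm:unbiased}. By \eqref{eqn:logmono} and \eqref{eqn:Lbasic}, $\xi_k$ is Lipschitz for $d_2$ with constant
\[
L_k:=\sqrt P\big(C_N+\|\log(\BY_k\BY_k^*/N)\|\big).
\]
The $L_k$ are i.i.d.\ and square integrable, and their law does not involve the $\BSigma_k$.

Let $\bar\xi$ and $\bar L$ denote averages over $k$, and let $\delta:=d_2(\Gh,\Id)$. From $f(\Gh)\le f(\Id)$ and \eqref{eqn:npc}, we get
\[
\tfrac12\delta^2\le|\bar\xi(\Gh)|\le\bar L\delta.
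\]
With $r_0:=4\BBE L_1$, this gives $\BBE[\delta\mathbf 1_{\delta>r_0}]\le4\BBE|\bar L-\BBE L_1|\le C_N/\sqrt n$.

For $0<\epsilon\le r\le r_0$, the ball of radius $r$ about $\Id$ is covered by $(C_Nr/\epsilon)^{P^2}$ balls of radius $\epsilon$. Symmetrization and Dudley's entropy bound \cite[Section 8.1]{V18} therefore give
\[
\BBE\sup_{d_2(\BX,\Id)\le r}|\bar\xi(\BX)|^2\le\frac{C_Nr^2}n.
\]
On the event $r/2<\delta\le r$ we have $|\bar\xi(\Gh)|\ge r^2/8$, so this event has probability at most $\min(1,C_N/(nr^2))$. Summing over $r=2^{-j}r_0$ gives $\BBE[\delta\mathbf 1_{\delta\le r_0}]\le C_N/\sqrt n$. Since $d_\infty\le d_2$, part (b) follows.

Suppose finally that $P\le\gamma N$. Part (a) applies if $N\ge125(1-\gamma)^{-3}$, and part (b) covers the finitely many smaller values of $N$. This proves \eqref{eqn:main}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
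(a) This is the usual lower bound for a single covariance matrix with $nN$ observations. Let $\epsilon:=c_0\sqrt{P/(nN)}$, where $c_0\le1$ is a small absolute constant. If $P$ exceeds an absolute constant, there are at least $e^{P/C}$ unit vectors whose pairwise inner products are at most $\frac12$ in absolute value. For each such vector $v$, take every $\BSigma_k$ equal to $\Id+\epsilon vv^*$. The corresponding means $\BG$ are at mutual distance at least $\log\frac{1+\epsilon}{1+\epsilon/4}\ge\epsilon/4$. The laws of the data have mutual Kullback--Leibler divergence at most $CnN\epsilon^2=Cc_0^2P$. Fano's inequality \cite[Chapter 2]{T09} gives the claim. For bounded $P$, use the two-point method with $\Id$ and $(1+\epsilon)\Id$.

(b) Let $\BSigma_k:=\Id-(1-\epsilon)v_kv_k^*$, where the $v_k$ are independent uniform unit vectors. Taking the trace in \eqref{eqn:karcher} gives $\det\BG=\epsilon$.

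The law of $\BZ_k:=\BSigma_k^{1/2}\BY_k$ is invariant under left multiplication by unitary matrices. It is therefore obtained from the law of $\BZ_k^*\BZ_k$ by a Markov kernel that does not depend on $\epsilon$. Now $\BZ_k^*\BZ_k$ is distributed as $\BV^*\BV+\epsilon yy^*$, where $\BV$ is a $(P-1)\times N$ standard Gaussian matrix and $y$ is an independent standard Gaussian vector. Because $N\le P-1$, the matrix $\BV^*\BV$ has a density. Translation is continuous in $L^1$, so the joint law of the data converges in total variation as $\epsilon\to0$.

Consequently, for any estimator $\widetilde\BG$, the variable $\log\det\widetilde\BG$ is tight as $\epsilon\to0$. Thus
\[
d_\infty(\widetilde\BG,\BG)\ge\frac1P\big|\log\det\widetilde\BG-\log\epsilon\big|\to\infty
\]
in probability, and the supremum of the risk is infinite.

(c) Let $\BV:=\BY_1\BY_1^*/N$, and split all matrices into blocks of size $P/2$. Set
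\[
a_1:=\frac2P\,\BBE\log\det\BV_{11},\qquad a_2:=\frac2P\,\BBE\log\det\BV-a_1.
\]
Let $\psi$ be the digamma function. The Bartlett decomposition and the inequality $\psi'(x)>1/x$ give
\[
a_1-a_2=\frac2P\sum_{j=0}^{P/2-1}\bigg[\psi\Big(\frac{N-j}\theta\Big)-\psi\Big(\frac{N-P/2-j}\theta\Big)\bigg]\ge\frac P{2N}.
\]
We claim that for $\BDelta=\diag(\delta_1\Id,\delta_2\Id)$,
\begin{equation}
\label{eqn:spread}
\BBE\log\big(\BDelta^{\frac12}\BV\BDelta^{\frac12}\big)-\log\BDelta\to\diag(a_1\Id,a_2\Id)\qquad\hbox{as }\delta_1/\delta_2\to\infty.
\end{equation}
By invariance under block diagonal unitary matrices, the left side is block diagonal with scalar blocks. Its trace is $P(a_1+a_2)/2$, so it suffices to treat the upper block. We may take $\delta_1=1$ and $\delta_2=\epsilon$. For $u>0$, the upper block of $(u\Id+\BDelta^{1/2}\BV\BDelta^{1/2})^{-1}$ is
\[
\Big(u\Id+\BV_{11}-\BV_{12}\big(u\epsilon^{-1}\Id+\BV_{22}\big)^{-1}\BV_{21}\Big)^{-1},
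\]
which decreases to $(u\Id+\BV_{11})^{-1}$ as $\epsilon\downarrow0$. The formula $\log x=\int_0^\infty[(1+u)^{-1}-(u+x)^{-1}]\dd u$ and monotone convergence prove \eqref{eqn:spread}. By symmetry, the limit as $\delta_1/\delta_2\to0$ is $\diag(a_2\Id,a_1\Id)$.

Now let $\BSigma_k:=\diag(e^{2t}\Id,\Id)$ if $3$ divides $k$, and $\BSigma_k:=\diag(e^{-t}\Id,\Id)$ otherwise. Then $\BG=\Id$ whenever $3$ divides $n$. Define $\BX$ by
\[
\log\BX=\diag\Big(\frac{a_1+2a_2}3\Id,\ \frac{2a_1+a_2}3\Id\Big).
\]
By the law of large numbers, $\frac1n\sum_k\log(\BX^{-1/2}\BW_k\BX^{-1/2})$ converges almost surely to a deterministic matrix. By \eqref{eqn:spread}, that matrix tends to $0$ as $t\to\infty$. Apply the second inequality in \eqref{eqn:npc} to the $\BW_k$. For a sufficiently large fixed $t$, it gives
\[
\limsup_{n\to\infty}d_\infty\big(\Lambda(\BW_1,\ldots,\BW_n),\BX\big)\le\frac P{12N}-\frac P{13N}\quad\mathrm{a.s.}
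\]
Since $\inf_{c>0}d_\infty(c\BX,\Id)=(a_1-a_2)/6\ge P/(12N)$, the triangle inequality completes the proof.
\end{proof}

\end{document}
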